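\documentclass[10pt]{article}
\usepackage[hmargin=0.9in,height=9.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lemm}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{deff}{Definition}[section]
\newtheorem{exa}{Example}[section]
\newtheorem{rem}{Remark}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\U}{\mathbb U}
\newcommand{\V}{\mathbb V}
\newcommand{\cU}{\mathcal U}
\newcommand{\cV}{\mathcal V}
\newcommand{\cC}{\mathcal C}
\newcommand{\cH}{\mathcal H}
\newcommand{\cL}{\mathcal L}
\newcommand{\fA}{\mathfrak A}
\newcommand{\fB}{\mathfrak B}
\newcommand{\bx}{\mathbf x}
\newcommand{\bX}{\mathbf X}
\newcommand{\e}{\varepsilon}
\newcommand{\ol}{\overline}
\newcommand{\ul}{\underline}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\cav}{cav}
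\DeclareMathOperator{\vex}{vex}

\begin{document}

\title{\bf On the Value of Zero-Sum Stochastic Differential Games\\ with Square-Integrable Controls}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study zero-sum stochastic differential games in which both players act on the drift and the volatility through unbounded controls, with no coercive cost. The coefficients are Lipschitz in the state uniformly in the controls and have a modulus of continuity in time. The payoff solves a doubly reflected backward stochastic differential equation. We show that the extension of the Fleming--Souganidis theory to such games is governed by \emph{fast loops}, that is, stationary motions in a bounded set that can be run at infinite speed.

Suppose that there is no fast loop and that the gap between the obstacles is negligible at infinity. Then each of the two Elliott--Kalton values is continuous before the terminal time, satisfies the dynamic programming principle, and is the unique viscosity solution of its obstacle problem, although the Hamiltonian may be discontinuous and infinite. The terminal data are the two compositions of the players' face-lifts of the terminal payoff. Under Isaacs' condition the game has a value if and only if these compositions agree. Conversely, every set of drifts and volatilities with a fast loop carries a game that satisfies Isaacs' condition, has obstacles coinciding outside a compact set and near the terminal time, and has no value.

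\smallskip\noindent{\bf Keywords:} Zero-sum stochastic differential games, unbounded controls, Isaacs' condition, existence of a value, doubly reflected backward stochastic differential equations, comparison principle, face-lifting, Perron's method.
\end{abstract}

\tableofcontents

\section{Introduction}

In this paper we ask when a zero-sum stochastic differential game with unbounded controls has a value.

For compact control spaces, Fleming and Souganidis \cite{FS} proved that the two Elliott--Kalton values satisfy a dynamic programming principle and are the unique viscosity solutions of the Isaacs equations. Hence they coincide under Isaacs' condition. Buckdahn and Li \cite{BL1,BL2} extended this to payoffs given by backward equations, including the doubly reflected backward stochastic differential equations (DRBSDEs) of Cvitani\'c and Karatzas \cite{CK}. Bayraktar and Yao \cite{BY1} proposed to let both players use square-integrable controls in separable metric spaces. The main conclusion of \cite{BY1} and of its sequel \cite{BY2} is that semicontinuous envelopes of the values are viscosity sub- and supersolutions, for two different Hamiltonians. These papers leave open uniqueness, continuity in time, the behavior at the terminal time, and the relation between the two values.

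The difficulty is that the Hamiltonians need not be finite or continuous. The uniqueness and value theorems that we know of rely on additional structure. Da Lio and Ley \cite{DL}, and Qiu and Yong \cite{QY} in the deterministic case, use coercive running costs. Browne \cite{Br} treats investment games with smooth solutions. Atar and Budhiraja \cite{AB} treat a game for the infinity Laplacian. Gensbittel and Rainer \cite{GR} treat a game in which each player controls a martingale in a simplex. They also show that the Isaacs equation, read without semicontinuous envelopes of the Hamiltonian, can fail.

We work in the framework of \cite{BY1}, with Lipschitz data and a continuity assumption on the coefficients. The state follows
\begin{equation}\label{SDE}
X_s=x+\int_t^s b(r,X_r,\mu_r,\nu_r)\,dr+\int_t^s\sigma(r,X_r,\mu_r,\nu_r)\,dB_r,\qquad s\in[t,T].
\end{equation}
Player I chooses $\mu$ and receives from player II, who chooses $\nu$, the initial value of a DRBSDE with generator $f$, terminal payoff $h$ and obstacles $\ul l\le\ol l$. We write $w_1$ for the value when player II responds by a strategy of linear growth, and $w_2$ for the value when player I does. As in \cite{FS,BY2}, a strategy may use the opponent's past controls. The strategies of \cite{BY1} see only the noise and the current control, and we make no claim about them.

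Let $\cC$ be a set that contains the drift--volatility pairs of the game at $x=0$. A \emph{fast loop} of $\cC$ is a stationary regime in a bounded set for the infinitely fast motions that $\cC$ generates (Definition \ref{def:loop}). For example, there is none if the drift is $o(|\sigma|^2)$ for large controls. This includes the model $\sigma=u$ of \cite[Section 5]{BY1}. Our results are as follows.

\smallskip\noindent
1) Suppose that there is no fast loop and that $\ol l-\ul l$ is negligible at infinity, in the sense of condition (P) below. Then $w_1$ and $w_2$ are continuous for $t<T$ and satisfy the dynamic programming principle at all stopping times (Theorem \ref{thm:DPP}). They are the unique viscosity solutions of their obstacle problems with terminal data
\[
w_1(T-,\cdot)=\vex(\cav h),\qquad w_2(T-,\cdot)=\cav(\vex h)
\]
(Theorem \ref{thm:PDE}). The operators $\cav$ and $\vex$ are generalized concave and convex envelopes, determined by the sets where the respective Hamiltonian is infinite.

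\smallskip\noindent
2) If Isaacs' condition also holds, even only on a dense set, then $w_2\le w_1$, and the game has a value if and only if $\vex(\cav h)=\cav(\vex h)$. In that case both players have $\e$-optimal feedbacks with finitely many values, and the growth restriction on strategies can be dropped (Theorem \ref{thm:value}).

\smallskip\noindent
3) The absence of fast loops is the exact condition on $\cC$. Among games whose obstacles coincide outside a compact subset of $[0,T)\times\R^k$, Isaacs' condition always yields a value if and only if $\cC$ has no fast loop. Some condition at infinity is needed whenever $\cC$ is unbounded (Theorem \ref{thm:sharp}).

\smallskip
A particular game with fast loops may still have a value, for instance because its costs are coercive. We do not treat such games. The proofs have three ingredients.

\smallskip\noindent
i) By duality, the absence of fast loops gives a function that every fast motion increases. A small multiple of it absorbs all errors that are small relative to the speed of the controls. This is the role played by strictly subharmonic functions for a monotonicity cone in the theory of Harvey and Lawson; see \cite{HL,CHLP,CPR}. These works are the closest antecedents of our comparison principle, and they include Bellman operators with directed drift. In discrete time, Laraki and Renault \cite{LR} found that a related acyclicity condition governs the convergence of discounted values. At the terminal time we shift the doubled variable, as Soner \cite{So} does for state constraints.

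\smallskip\noindent
ii) We apply Perron's method \cite{I87} to finite minima of smooth strict supersolutions. Each such function yields a strategy directly, so that dynamic programming is a consequence and the measurability issue of \cite{FS} does not arise. This follows the plan of the stochastic Perron method of Bayraktar and S\^irbu \cite{BS} and S\^irbu \cite{Si}. To find the terminal data we use it twice, once for each player's face-lift. For face-lifting with one controller see \cite{BCS}.

\smallskip\noindent
iii) For the converse, we show that a fast loop forces every function that is subharmonic for all fast motions to be constant in certain directions. We use this to construct finite games whose values oscillate as the control sets grow. Oscillation along separated scales is familiar from the counterexamples of Vigeral \cite{Vi} and Ziliotto \cite{Zi} for discounted games.

\smallskip
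The rest of this section fixes notation and recalls DRBSDEs. Section \ref{sec:game} defines the game and states the dynamic programming principle. Section \ref{sec:PDE} treats the obstacle problem, and Section \ref{sec:value} the existence of a value. Section \ref{sec:barriers} introduces the barriers on which the proofs rest. All proofs are in Section \ref{sec:proofs}.

\subsection{Notation and Preliminaries}

Fix $T>0$, $\gamma>0$ and $k,d\in\N$. Put $Q=[0,T]\times\R^k$ and $Q^\circ=[0,T)\times\R^k$. We write $\bx=(t,x)$ for a point of $Q$, $O_R$ for the open ball of radius $R$ about $0$ in $\R^k$, and $\mathbb S_k$ for the symmetric $k\times k$ matrices. Matrices carry the Euclidean norm, and $D$, $D^2$ act on $x$. The upper and lower semicontinuous envelopes of a function $H$ are $H^*$ and $H_*$.

A game starting at time $t$ is played on the $d$-dimensional Wiener space over $[t,T]$, with coordinate process $B$ and augmented filtration $(\mathcal F_s)$. Thus $\mathcal F_t$ is trivial. Stopping times take values in $[t,T]$.

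\subsection{Doubly Reflected Backward Stochastic Differential Equations}

Let $\tau$ be a stopping time. Let $\ul L<\ol L$ be continuous adapted processes whose absolute values have square-integrable suprema, and let $\xi\in[\ul L_\tau,\ol L_\tau]$ be $\mathcal F_\tau$-measurable. Let $\mathfrak f$ be a progressively measurable generator with $E\int_t^T|\mathfrak f(s,0,0)|^2ds<\infty$ and $|\mathfrak f(s,y,z)-\mathfrak f(s,y',z')|\le\gamma(|y-y'|+|z-z'|)$. By Hamad\`ene and Hassani \cite{HH}, there is a unique solution on $[t,\tau]$ of
\begin{equation}\label{DRBSDE}
\begin{gathered}
dY_s=-\mathfrak f(s,Y_s,Z_s)\,ds-d\ul K_s+d\ol K_s+Z_s\,dB_s,\qquad Y_\tau=\xi,\\
\ul L\le Y\le\ol L,\qquad \int_t^\tau(Y_s-\ul L_s)\,d\ul K_s=\int_t^\tau(\ol L_s-Y_s)\,d\ol K_s=0 .
\end{gathered}
\end{equation}
Here $Y$ is continuous, $\int_t^\tau|Z_s|^2ds<\infty$ a.s., and $\ul K,\ol K$ are continuous and nondecreasing. All our estimates on $Y$ come from the following form of the usual linearization argument.

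\begin{lemm}\label{lem:lin}
Let $\delta\ge0$, and let $\Delta$ be a c\`adl\`ag semimartingale on $[t,\tau]$ with $E\sup_s|\Delta_s|^2<\infty$ and $\Delta_\tau\le\delta$. Put $\varsigma=\inf\{s\ge t:\Delta_s\le\delta\}$. Suppose that, for some progressively measurable $Z$ with $\int_t^\tau|Z_s|^2ds<\infty$ a.s., the process
\[
\Delta_s+\gamma\int_t^s(|\Delta_r|+|Z_r|)\,dr-\int_t^sZ_r\,dB_r
\]
is nondecreasing on $[t,\varsigma]$. Then $\Delta_t\le e^{\gamma T}\delta$.
\end{lemm}

\begin{lemm}\label{lem:obst}
If two equations \eqref{DRBSDE} have the same $(\tau,\xi,\mathfrak f)$ and their obstacles differ by at most $\delta$, then their initial values differ by at most $e^{\gamma T}\delta$.
\end{lemm}

If only $\ul L\le\ol L$, we define $Y_t$ as the limit, as $\delta\downarrow0$, of the initial values for the obstacles $\ul L-\delta$ and $\ol L+\delta$. By Lemma \ref{lem:obst} the limit exists, and it agrees with the previous definition when $\ul L<\ol L$.

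\section{Games with Square-Integrable Controls}\label{sec:game}

Let $\U$ and $\V$ be separable metric spaces with base points $u_0$ and $v_0$. Write $[u]$ and $[v]$ for the distances to the base points. The set $\cU^t$ consists of the progressively measurable $\U$-valued processes $\mu$ with $E\int_t^T[\mu_s]^2ds<\infty$, and $\cV^t$ is defined likewise.

The coefficients $b(t,x,u,v)\in\R^k$, $\sigma(t,x,u,v)\in\R^{k\times d}$ and $f(t,x,y,z,u,v)\in\R$ are continuous. We call
\[
m(t,x,u,v)=1+|b(t,x,u,v)|+|\sigma(t,x,u,v)|^2
\]
the \emph{speed}. By a \emph{game} we always mean data that satisfy the following three conditions.

\smallskip\noindent
{\bf (A1)} The functions $b$ and $\sigma$ are $\gamma$-Lipschitz in $x$, and $f$ is $\gamma$-Lipschitz in each of $x,y,z$. For some constant $C$,
\[
|b(t,0,u,v)|+|\sigma(t,0,u,v)|+|f(t,0,0,0,u,v)|\le C(1+[u]+[v]).
\]
{\bf (A2)} For each $R$ there is a modulus $\omega_R$ such that, for $|x|,|y|\le R$ and all $s,t,z,u,v$,
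\begin{multline*}
|b(t,x,u,v)-b(s,x,u,v)|+|\sigma(t,x,u,v)-\sigma(s,x,u,v)|^2\\
+|f(t,x,y,z,u,v)-f(s,x,y,z,u,v)|\le\omega_R(|t-s|)\big(m(t,x,u,v)+|z|^2\big).
\end{multline*}
{\bf (A3)} The obstacles $\ul l\le\ol l$ are continuous on $Q$. The functions $\ul l,\ol l,h$ are $\gamma$-Lipschitz in $x$, and $\ul l(T,\cdot)\le h\le\ol l(T,\cdot)$.

\smallskip
Condition (A2) is automatic if $b,\sigma,f$ do not depend on time. For $(\mu,\nu)\in\cU^t\times\cV^t$, equation \eqref{SDE} has a unique solution $X=X^{t,x,\mu,\nu}$, and $E\sup_s|X_s|^2<\infty$. Put $\bX_s=(s,X_s)$. We write $Y^{t,x,\mu,\nu}(\tau,\xi)$ for the initial value of \eqref{DRBSDE} with generator $f(s,X_s,y,z,\mu_s,\nu_s)$ and obstacles $\ul l(\bX_s)$, $\ol l(\bX_s)$. The payoff is
\[
J(t,x,\mu,\nu)=Y^{t,x,\mu,\nu}\big(T,h(X_T)\big).
\]
The next estimate is known \cite{BL2,BY1}. We include a proof because we need the form of the constant.

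\begin{lemm}\label{lem:Lip}
$|J(t,x,\mu,\nu)-J(t,x',\mu,\nu)|\le c_0|x-x'|$, where $c_0$ depends only on $\gamma$ and $T$.
\end{lemm}

\subsection{Fast Loops}

Let $\cC\subset\R^k\times\R^{k\times d}$ be nonempty. A game is \emph{over $\cC$} if $(b,\sigma)(t,0,u,v)\in\cC$ for all $t,u,v$. For $c=(b,\sigma)\in\cC$ put $m(c)=1+|b|+|\sigma|^2$ and $\hat c=(b,\sigma\sigma^\top)/m(c)$. Let $\cC_\infty$ be the set of all limits of sequences $\hat c_n$ with $c_n\in\cC$ and $m(c_n)\to\infty$. It is a compact set of pairs $\theta=(b,a)$ with $a\ge0$ and $|b|+\tr a=1$. It is empty exactly when $\cC$ is bounded. We write
\[
L_\theta\phi=b\cdot D\phi+\tfrac12\tr(aD^2\phi),\qquad L_c=L_{(b,\sigma\sigma^\top)},
\]
and $\cL^{u,v}$ for the operator $L_c$ with $c=(b,\sigma)(t,x,u,v)$.

\begin{deff}\label{def:loop}
A \emph{fast loop} of $\cC$ is a compactly supported probability measure $\pi$ on $\R^k\times\cC_\infty$ such that
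\begin{equation}\label{loop}
\int L_\theta\phi(x)\,\pi(dx,d\theta)=0\qquad\text{for all }\phi\in C^2(\R^k).
\end{equation}
\end{deff}

Identity \eqref{loop} is the usual description of a stationary law \cite{Ec}. Taking $\phi=|x|^2$ shows that
\begin{equation}\label{drift}
\pi\{b\ne0\}>0\quad\text{for every fast loop }\pi.
\end{equation}

\begin{exa}
(1) If $|b|\le\e|\sigma|^2+C_\e$ on $\cC$ for every $\e>0$, then $b=0$ on $\cC_\infty$, so there is no fast loop. This covers arbitrary volatilities with a bounded drift, and drifts $b_0+\sigma\lambda$ with bounded $b_0,\lambda$, as in portfolio games. By (A1) it also covers every game with $|\sigma(t,0,u,v)|\ge c([u]+[v])-C$ for some $c>0$.

(2) The bound in (1) may be weakened to $|b|\le e\cdot b+\e|\sigma|^2+C_\e$ for a fixed vector $e$, which allows monotone drift controls. Test \eqref{loop} with $e\cdot x$ and use \eqref{drift}.

(3) There is no fast loop if $|b|\le C(1+|\sigma^\top e|^2)$ on $\cC$ for a fixed $e$. Test with $\exp(\lambda\, e\cdot x)$ for $\lambda>2C|e|$.

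(4) The set $\R^k\times\{\sigma_0\}$ has a fast loop, made of two opposite drifts. If $k\ge2$, so does $\{|b|\le\e|\sigma|^2\}$ for each $\e>0$: take Brownian motion on a circle of radius $1/(2\e)$.
\end{exa}

Our positive results use the following two hypotheses.

\smallskip\noindent
{\bf (L)} The game is over a set $\cC$ without fast loops.

\smallskip\noindent
{\bf (P)} There are $\zeta\in C^2(\R^k)$ with $\zeta\ge1$ and a constant $C_0\ge0$ such that $\cL^{u,v}\zeta+\gamma|\sigma^\top D\zeta|\le C_0\zeta$ for all $(t,x,u,v)$, and $\sup_t(\ol l-\ul l)(t,x)/\zeta(x)\to0$ as $|x|\to\infty$.

\smallskip
Condition (P) holds with $\zeta=1$ if $\ol l-\ul l$ vanishes at infinity. It holds with $\zeta=1+|x|^2$, for all obstacles, if $\cC$ is bounded. Condition (L) is used only through the next lemma.

\begin{lemm}\label{lem:Lyap}
Assume {\rm (L)}. For each $R$ there are $\chi\in C^2(\R^k)$ and $C\ge0$ such that
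\[
\cL^{u,v}\chi-\gamma|\sigma^\top D\chi|\ge m-C\qquad\text{for }|x|\le R\text{ and all }t,u,v.
\]
\end{lemm}

\subsection{The Value Functions and the Dynamic Programming Principle}

A map $\beta:\cU^t\to\cV^t$ is \emph{nonanticipative} if, for every stopping time $\tau$, controls that agree $ds\times dP$-a.e.\ before $\tau$ have images that agree a.e.\ before $\tau$. For $\kappa\in\N$, let $\fB^t_\kappa$ be the set of such maps with $[\beta(\mu)_s]\le\kappa(1+[\mu_s])$ a.e., for all $\mu$. Put $\fB^t=\bigcup_\kappa\fB^t_\kappa$, and define $\fA^t$ for player I in the same way. The values are
\[
w_1(t,x)=\inf_{\beta\in\fB^t}\sup_{\mu\in\cU^t}J(t,x,\mu,\beta(\mu)),\qquad
w_2(t,x)=\sup_{\alpha\in\fA^t}\inf_{\nu\in\cV^t}J(t,x,\alpha(\nu),\nu).
\]
The game \emph{has a value} if $w_1=w_2$ on $Q^\circ$.

\begin{thm}\label{thm:DPP}
Assume {\rm (L)} and {\rm (P)}. For $i=1,2$, the restriction of $w_i$ to $Q^\circ$ extends to a continuous function $\tilde w_i$ on $Q$. For $(t,x)\in Q^\circ$ and arbitrary families of stopping times $\{\tau_{\mu,\beta}\}$ and $\{\tau_{\nu,\alpha}\}$,
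\begin{align*}
w_1(t,x)&=\inf_{\beta\in\fB^t}\sup_{\mu\in\cU^t}Y^{t,x,\mu,\beta(\mu)}\big(\tau_{\mu,\beta},\tilde w_1(\bX_{\tau_{\mu,\beta}})\big),\\
w_2(t,x)&=\sup_{\alpha\in\fA^t}\inf_{\nu\in\cV^t}Y^{t,x,\alpha(\nu),\nu}\big(\tau_{\nu,\alpha},\tilde w_2(\bX_{\tau_{\nu,\alpha}})\big).
\end{align*}
\end{thm}

\section{The Obstacle Problem}\label{sec:PDE}

For $\Xi=(t,x,y,p,\Gamma)\in Q\times\R\times\R^k\times\mathbb S_k$ put
\[
\cH(\Xi,u,v)=\tfrac12\tr(\sigma\sigma^\top\Gamma)+p\cdot b+f(t,x,y,\sigma^\top p,u,v),
\]
where $b$ and $\sigma$ are evaluated at $(t,x,u,v)$. We use the following Hamiltonians, with values in $[-\infty,\infty]$:
\begin{gather*}
H^-=\sup_u\inf_v\cH,\qquad H_{1,\kappa}=\sup_u\inf_{[v]\le\kappa(1+[u])}\cH,\qquad H_1=\inf_\kappa H_{1,\kappa},\\
H^+=\inf_v\sup_u\cH,\qquad H_{2,\kappa}=\inf_v\sup_{[u]\le\kappa(1+[v])}\cH,\qquad H_2=\sup_\kappa H_{2,\kappa}.
\end{gather*}
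Both $H_1$ and $H_2$ lie between $H^-$ and $H^+$. \emph{Isaacs' condition} is $H^-=H^+$.

Below, $H$ is any one of these Hamiltonians. For $\eta\in\R$, we let $H^{[\eta]}$ be the result of applying the same extrema to $\cH+\eta m$.

\begin{lemm}\label{lem:env}
Assume {\rm (L)}.

\noindent{\rm (1)} Given $\Xi$ and $\eta>0$, all $\Xi'$ near $\Xi$ satisfy $|\cH(\Xi',u,v)-\cH(\Xi,u,v)|\le\eta\, m(t,x,u,v)$ for all $u,v$.

\noindent{\rm (2)} $H^*=(H_*)^*=\inf_{\eta>0}H^{[\eta]}$ and $H_*=(H^*)_*=\sup_{\eta>0}H^{[-\eta]}$.

\noindent{\rm (3)} $H$ is continuous at each point of a dense $G_\delta$ set. Two Hamiltonians that agree on a dense set have the same upper and lower envelopes.

\noindent{\rm (4)} If $H(T,\cdot)<\infty$ everywhere, then $H^*(T,\cdot)<\infty$. If $H(T,\cdot)>-\infty$ everywhere, then $H_*(T,\cdot)>-\infty$.
\end{lemm}

We consider the equation
\begin{equation}\label{PDE}
\min\Big\{w-\ul l,\ \max\big\{-\partial_tw-H(t,x,w,Dw,D^2w),\ w-\ol l\big\}\Big\}=0\qquad\text{on }Q^\circ .
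\end{equation}
A \emph{terminal function} is a continuous $g:\R^k\to\R$ with $\ul l(T,\cdot)\le g\le\ol l(T,\cdot)$.

\begin{deff}\label{def:visc}
An upper semicontinuous $w$ on $Q^\circ$ with $\ul l\le w\le\ol l$ is a \emph{subsolution} of \eqref{PDE} if
\begin{equation}\label{sub}
\partial_t\phi+H^*(t,x,w,D\phi,D^2\phi)\ge0
\end{equation}
for every $\phi\in C^2(\R^{1+k})$ and every local maximum point of $w-\phi$ at which $w>\ul l$. An upper semicontinuous $w$ on $Q$ with $\ul l\le w\le\ol l$ is a \emph{$g$-subsolution} if, in addition, \eqref{sub} holds at local maximum points $(T,x)$ with $w(T,x)>g(x)$. Maxima are relative to the domain of $w$.

\emph{Supersolutions} and \emph{$g$-supersolutions} are defined symmetrically, with lower semicontinuity, minima, $H_*$, and the conditions $w<\ol l$ and $w<g$. A \emph{viscosity solution} is both a subsolution and a supersolution.
\end{deff}

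\begin{prop}\label{prop:comp}
Assume {\rm (L)} and {\rm (P)}, and let $g$ be a terminal function.

\noindent{\rm (1)} Let $w$ be a $g$-subsolution. Let $w'$ be a supersolution, extended by $w'(T,x)=\liminf_{Q^\circ\ni\bx\to(T,x)}w'(\bx)$. If $w'(T,\cdot)\ge g$, then $w\le w'$ on $Q$.

\noindent{\rm (2)} Let $w'$ be a $g$-supersolution. Let $w$ be a subsolution, extended by the corresponding $\limsup$. If $w(T,\cdot)\le g$, then $w\le w'$ on $Q$.
\end{prop}

A $g$-subsolution need not lie below a $g$-supersolution on $Q^\circ$. The reason is that both players may want to move infinitely fast just before $T$, and the order of their moves matters. The following operators describe these moves.

\begin{deff}\label{def:cav}
Let $g$ be a terminal function. Then $\cav g$ is the largest upper semicontinuous $G$ with $g\le G\le\ol l(T,\cdot)$ such that
\[
H^*(T,x,G(x),D\psi(x),D^2\psi(x))=+\infty
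\]
whenever $\psi\in C^2(\R^k)$, $G-\psi$ has a local maximum at $x$, and $G(x)>g(x)$. Symmetrically, $\vex g$ is the smallest lower semicontinuous $G$ with $\ul l(T,\cdot)\le G\le g$ such that $H_*(T,x,G(x),D\psi(x),D^2\psi(x))=-\infty$ whenever $G-\psi$ has a local minimum at $x$ and $G(x)<g(x)$.
\end{deff}

These functions exist by Proposition \ref{prop:Perron}. We write $\cav_i$ and $\vex_i$ when $H=H_i$. For one maximizing player with $k=1$, $b=f=0$ and $\sigma=u\in\R$, the condition on $\cav g$ says that it is convex wherever it exceeds $g$. This is the usual local description of a concave envelope.

\begin{thm}\label{thm:PDE}
Assume {\rm (L)} and {\rm (P)}. Then $\cav_1h$ and $\vex_2h$ are Lipschitz, and
\[
\tilde w_1(T,\cdot)=\vex_1(\cav_1h),\qquad \tilde w_2(T,\cdot)=\cav_2(\vex_2h).
\]
For $i=1,2$, $\tilde w_i$ is the only continuous function on $Q$ that has these terminal values and is a viscosity solution of \eqref{PDE} with $H=H_i$.
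\end{thm}

\section{Existence of a Value}\label{sec:value}

A \emph{simple feedback} for player I consists of a number $\rho>0$ and a Borel map $\mathsf u:Q\to\U$ with finite range. The player uses $\mathsf u(\bX_{\tau_n})$ on $[\tau_n,\tau_{n+1})$, where
\begin{equation}\label{sample}
\tau_0=t,\qquad\tau_{n+1}=\inf\{s\ge\tau_n:|\bX_s-\bX_{\tau_n}|\ge\rho\}\wedge T .
\end{equation}
It generates a control against every nonanticipative map of the opponent, and in particular against every control; see the proof of Proposition \ref{prop:verif}. Simple feedbacks for player II are defined likewise.

\begin{thm}\label{thm:value}
Assume {\rm (L)} and {\rm (P)}.

\noindent{\rm (1)} Suppose that $H_1=H_2$ on a dense set, as happens under Isaacs' condition. Then $\cav_i$ and $\vex_i$ do not depend on $i$, and $w_2\le w_1$. The game has a value if and only if
\begin{equation}\label{commute}
\vex(\cav h)=\cav(\vex h).
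\end{equation}
Identity \eqref{commute} holds if $\cav h=h$ or $\vex h=h$. In particular it holds if $H_1(T,\cdot)<\infty$, if $H_1(T,\cdot)>-\infty$, or if $\ul l(T,\cdot)=\ol l(T,\cdot)$.

\noindent{\rm (2)} Suppose that $H^-=H^+$ on a dense set and that \eqref{commute} holds, and let $w$ be the value. For every compact $F\subset Q^\circ$ and $\e>0$, each player has a simple feedback that guarantees $w$ up to $\e$, from every point of $F$ and against every nonanticipative map of the opponent.

Consequently $w$ does not change if the growth restriction on strategies is dropped. Moreover, both values stay within $\e$ of $w$ on $F$ if $\U$ and $\V$ are replaced by any subsets containing the base points and the ranges of these two feedbacks.

\noindent{\rm (3)} Suppose that $\{H_1=H_2\}$ is not dense. Then $(\ul l,\ol l,h)$ can be chosen so that the obstacles coincide outside a compact subset of $Q^\circ$ and the game has no value.
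\end{thm}

The next theorem shows that (L) is the right condition, and that (P) cannot simply be omitted.

\begin{thm}\label{thm:sharp}
Let $\cC\subset\R^k\times\R^{k\times d}$ be nonempty.

\noindent{\rm (1)} $\cC$ has no fast loop if and only if the following holds: every game over $\cC$ with $H^-=H^+$, whose obstacles coincide outside a compact subset of $Q^\circ$, has a value.

\noindent{\rm (2)} $\cC$ is bounded if and only if every game over $\cC$ with $H^-=H^+<\infty$ has a value.
\end{thm}

\begin{rem}
By Lemma \ref{lem:obst}, the counterexample behind (1) survives if $\delta e^{-|x|}$ is added to $\ol l$, for small $\delta>0$. So it also exists with strictly separated obstacles that satisfy (P).
\end{rem}

Finally, \eqref{commute} is a real restriction.

\begin{prop}\label{prop:ex}
Let $k=1$, $d=2$, $\U=\V=[0,\infty)$, $b=0$, $\sigma=(\sqrt u,\sqrt v)$ and $f=(v-u)/2$. Let $\ol l=-\ul l=2\wedge(4-|x|)^+$ and $h=(1-|x|/\delta)^+$. Then {\rm (L)}, {\rm (P)} and Isaacs' condition hold, but for small $\delta>0$ the game has no value.
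\end{prop}

\section{Barriers}\label{sec:barriers}

Fix a Hamiltonian $H$ and a terminal function $g$. For $\phi\in C^2(\R^{1+k})$ write $\mathcal J\phi=(t,x,\phi,D\phi,D^2\phi)$.

\begin{deff}
An \emph{upper barrier} for $(H,g)$ is a function $W=\ol l\wedge\phi_1\wedge\dots\wedge\phi_N$ on $Q$, with $N\ge0$ and $\phi_j\in C^2(\R^{1+k})$, that has the following properties. Each set $\{\phi_j\le\ol l\}\subset Q$ is compact, and on the \emph{contact set} $K_j=\{\phi_j=W\}$ we have
\begin{equation}\label{bar}
\phi_j>\ul l,\qquad \partial_t\phi_j+H^*(\mathcal J\phi_j)<0,\qquad \phi_j>g\ \text{ if }t=T.
\end{equation}
\emph{Lower barriers} $\ul l\vee\phi_1\vee\dots\vee\phi_N$ are defined symmetrically, with $H_*$. We write $\ol W[H,g]$ for the infimum of all upper barriers and $\ul W[H,g]$ for the supremum of all lower barriers.
\end{deff}

An upper barrier lies between the obstacles and dominates $g$ at time $T$. The minimum of two upper barriers is an upper barrier, because contact sets can only shrink.

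\begin{prop}\label{prop:Perron}
$\ol W[H,g]$ is a $g$-subsolution and equals $\cav g$ at time $T$. Likewise, $\ul W[H,g]$ is a $g$-supersolution and equals $\vex g$ at time $T$. If $H^*(T,\cdot)<\infty$ then $\cav g=g$, and if $H_*(T,\cdot)>-\infty$ then $\vex g=g$.
\end{prop}

In the next statement, $\tau$ is any stopping time and $\xi$ is any $\mathcal F_\tau$-measurable variable with $\ul l(\bX_\tau)\le\xi\le\ol l(\bX_\tau)$.

\begin{prop}\label{prop:verif}
Assume {\rm (L)}, and let $(t,x)\in Q^\circ$.

\noindent{\rm (1)} Let $W$ be an upper barrier for $(H_{1,\kappa},g)$. There is $\beta\in\fB^t_{\kappa+1}$ such that, for every $\mu\in\cU^t$,
\[
Y^{t,x,\mu,\beta(\mu)}(\tau,\xi)\le W(t,x)\quad\text{whenever }\xi\le W(\bX_\tau).
\]
{\rm (2)} Let $W$ be a lower barrier for $(H_{1,\kappa},g)$. Player I has a simple feedback, independent of $(t,x)$, such that the control $\mu$ that it generates against any $\beta\in\fB^t_\kappa$ satisfies
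\[
Y^{t,x,\mu,\beta(\mu)}(\tau,\xi)\ge W(t,x)\quad\text{whenever }\xi\ge W(\bX_\tau).
\]
If $W$ is a lower barrier for $(H^-,g)$, the feedback can be chosen so that this holds for all nonanticipative $\beta$.
\end{prop}

\section{Proofs}\label{sec:proofs}

Exchange the players and replace $(f,\ul l,\ol l,h)$ by $(-f(t,x,-y,-z,u,v),-\ol l,-\ul l,-h)$. This changes the sign of the payoff and preserves (A1)--(A3), (L) and (P). It exchanges the indices $1$ and $2$, $H^-$ and $H^+$, sub- and supersolutions, and $\cav$ and $\vex$. We call this \emph{symmetry}, and we prove only one of any two symmetric statements.

\subsection{Proofs of Sections 1 and 2}

\begin{proof}[Proof of Lemma \ref{lem:lin}]
Let $\Lambda$ solve $d\Lambda_s=\gamma\Lambda_s\big(ds+|Z_s|^{-1}Z_s\,dB_s\big)$ with $\Lambda_t=1$, where $0/0=0$. On $[t,\varsigma)$ we have $\Delta>0$, so the product rule shows that $\Lambda\Delta$ is a local submartingale on $[t,\varsigma]$. The supremum of $|\Lambda\Delta|$ is integrable. Hence $\Delta_t\le E[\Lambda_\varsigma\Delta_\varsigma]\le\delta E[\Lambda_\varsigma]\le e^{\gamma T}\delta$.
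\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:obst}]
Let $Y,Y'$ be the two solutions and put $\Delta=Y-Y'$. While $\Delta>\delta$, we have $Y>\ul L$ and $Y'<\ol L'$, so $\ul K$ and $\ol K'$ are constant. The other two reflection terms increase $\Delta$. Apply Lemma \ref{lem:lin} with $Z-Z'$, and then exchange the two solutions.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:Lip}]
We may assume $\ul l<\ol l$. Mark the processes started from $x'$ with a prime. For $\e>0$ put
\[
\psi_s=(|X_s-X'_s|^2+\e^2)^{1/2},\qquad\lambda_s=\gamma e^{c(T-s)},\qquad c=2(1+\gamma)^2,\qquad\Delta=Y-Y'-\lambda\psi .
\]
Then $\Delta_T\le0$. While $\Delta>0$ we have $Y-Y'>\gamma|X-X'|$, so $\ul K$ and $\ol K'$ are constant by (A3).

By It\^o's formula, $\psi$ has drift at most $(\gamma+\gamma^2/2)\psi$ and volatility of norm at most $\gamma\psi$. Let $\tilde Z$ be the volatility of $\Delta$. The two generators differ by at most $\gamma(|\Delta|+|\tilde Z|)+(1+\gamma+\gamma^2)\lambda\psi$. The term $c\lambda\psi$, which comes from differentiating $\lambda$, absorbs all these multiples of $\lambda\psi$. Lemma \ref{lem:lin} with $\delta=0$ gives $\Delta_t\le0$. Let $\e\to0$, and exchange $x$ and $x'$.
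\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:Lyap}]
If $\cC_\infty$ is empty, take $\chi=0$. Otherwise the functions $(x,\theta)\mapsto L_\theta\phi(x)$ form a subspace of $C(\ol O_R\times\cC_\infty)$. If this subspace missed the open convex cone of strictly positive functions, the Hahn--Banach and Riesz theorems would give a fast loop. So some $\chi$ satisfies $L_\theta\chi\ge2$ on $\ol O_R\times\cC_\infty$.

Suppose that $\cL^{u,v}\chi-\gamma|\sigma^\top D\chi|-m\to-\infty$ along a sequence $(t_n,x_n,u_n,v_n)$ with $|x_n|\le R$. Then $m\to\infty$. By (A1), replacing $x_n$ by $0$ changes $b$ and $\sigma$ by bounded amounts. So, along a subsequence, $x_n\to x$ and $(b,\sigma\sigma^\top)/m\to\theta\in\cC_\infty$. Dividing by $m$ gives $L_\theta\chi(x)\le1$, a contradiction.
\end{proof}

\subsection{Proof of the Comparison Principle}

\begin{proof}[Proof of Lemma \ref{lem:env}]
As $(t',x')\to(t,x)$, conditions (A1) and (A2) show that $b$ changes by $o(1)m$ and $\sigma$ by $o(1)m^{1/2}$, uniformly in the controls. Also $|\sigma^\top p|^2\le|p|^2m$. With the assumptions on $f$, this gives (1).

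The extrema that define $H$ are monotone and commute with the addition of constants. So (1) yields
\begin{equation}\label{sandwich}
H^{[-\eta]}\le H_*\le H^*\le H^{[\eta]}\qquad\text{for all }\eta>0.
\end{equation}
Take $\chi$ and $C$ from Lemma \ref{lem:Lyap} with $R\ge|x|$, and put $\Xi_\eta=(t,x,y,p+2\eta D\chi(x),\Gamma+2\eta D^2\chi(x))$. Then $\cH(\Xi_\eta,u,v)\ge\cH(\Xi,u,v)+2\eta(m-C)$, and therefore
\begin{equation}\label{shift}
H_*(\Xi_\eta)\ge H^{[-\eta]}(\Xi_\eta)\ge H^{[\eta]}(\Xi)-2C\eta .
\end{equation}
Letting $\eta\downarrow0$ gives $(H_*)^*\ge\inf_{\eta>0} H^{[\eta]}\ge H^*$. This proves (2), and (4) follows from \eqref{sandwich} and \eqref{shift}.

By Baire's theorem, the semicontinuous function $H_*$ is continuous at each point of a dense $G_\delta$ set. At such points $H^*=(H_*)^*=H_*$. If $H=H'$ on a dense set, then $H_*\le(H')^*$, so $H^*=(H_*)^*\le(H')^*$. The reverse inequality follows in the same way. This proves (3).
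\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:comp}]
We prove (1). Note that the extended $w'$ is lower semicontinuous on $Q$.

\smallskip\noindent{\bf a) A strict perturbation.}
Fix $\e>0$. By (P) there is $R$ such that $\ol l-\ul l<\e\zeta$ for $|x|\ge R$. Put $Q_R=[0,T]\times\ol O_R$. Take $\chi$ and $C$ from Lemma \ref{lem:Lyap}, and subtract a constant so that $\chi\le0$ on $\ol O_R$. Let $\lambda=C_0+\gamma+1$, and let $\eta>0$ satisfy $\eta(C+\gamma\max_{\ol O_R}|\chi|)\le\e$. For $r\ge\e$, the function $\Psi_r=re^{\lambda(T-t)}\zeta-\eta\chi$ satisfies, on $Q_R$ and for all controls,
\begin{equation}\label{strict}
\Psi_r\ge\e\zeta,\qquad \partial_t\Psi_r+\cL^{u,v}\Psi_r+\gamma|\sigma^\top D\Psi_r|+\gamma\Psi_r\le-\eta m .
\end{equation}
It suffices to show that $w-w'\le\Psi_\e$ on $Q_R$. Indeed, letting $\eta\to0$ then gives $w-w'\le\e e^{\lambda T}\zeta$ on all of $Q$, and $\e$ is arbitrary.

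Suppose that this fails. Then, for some $r>\e$, the maximum of $w-w'-\Psi_r$ over $Q_R$ equals $0$. Write $\Psi=\Psi_r$. No maximum point has $|x|=R$.

\smallskip\noindent{\bf b) Doubling the space variable.}
Let $(\hat t,\hat x,\hat y)$, depending on $N$, maximize
\[
\Phi(t,x,y)=w(t,x)-\Psi(t,x)-w'(t,y)-\tfrac N2|x-y|^2
\]
over $[0,T]\times\ol O_R\times\ol O_R$. Clearly $\max\Phi\ge0$. By \cite[Proposition 3.7]{CIL}, as $N\to\infty$ we have $\max\Phi\to0$ and $N|\hat x-\hat y|^2\to0$, and every cluster point of $(\hat t,\hat x)$ maximizes $w-w'-\Psi$. Hence
\[
e_N:=N|\hat x-\hat y|^2+|\hat x-\hat y|+\big|w(\hat t,\hat x)-w'(\hat t,\hat y)-\Psi(\hat t,\hat x)\big|\longrightarrow0 .
\]
Moreover $w(\hat t,\hat x)\ge w'(\hat t,\hat y)+\e$. The functions $\ul l,\ol l,g$ are uniformly continuous on compact sets, and $w'(T,\cdot)\ge g$. So for large $N$ we have $\hat x,\hat y\in O_R$ and
\begin{equation}\label{active}
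w(\hat t,\hat x)>\ul l(\hat t,\hat x),\qquad w'(\hat t,\hat y)<\ol l(\hat t,\hat y),\qquad w(\hat t,\hat x)>g(\hat x)\ \text{ if }\hat t=T.
\end{equation}
Fix such an $N$, to be taken large below.

\smallskip\noindent{\bf c) Doubling the time variable.}
Choose $(\hat s_n,\hat y_n)\in Q^\circ$ tending to $(\hat t,\hat y)$ with $w'(\hat s_n,\hat y_n)\to w'(\hat t,\hat y)$, and put $d_n=\hat t-\hat s_n$. If $\hat t<T$, take the constant sequence and $M_n=n$. If $\hat t=T$, take $M_n=d_n^{-2}$. Let $(t_n,x_n,s_n,y_n)$ maximize over $Q_R\times Q_R$ the function
\[
w(t,x)-\Psi(t,x)-w'(s,y)-\tfrac N2|x-y|^2-M_n(t-s-d_n)^2-(t-\hat t)^2-|x-\hat x|^4-|y-\hat y|^4 .
\]
Its value at $(\hat t,\hat x,\hat s_n,\hat y_n)$ tends to $\max\Phi$. This forces $t_n-s_n\to0$. Semicontinuity at any cluster point then gives
\begin{gather*}
(t_n,x_n,s_n,y_n)\to(\hat t,\hat x,\hat t,\hat y),\qquad M_n(t_n-s_n-d_n)^2\to0,\\
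w(t_n,x_n)\to w(\hat t,\hat x),\qquad w'(s_n,y_n)\to w'(\hat t,\hat y).
\end{gather*}
If $\hat t=T$, it follows that $|t_n-s_n-d_n|<d_n$ for large $n$, so $s_n<t_n$. Thus $s_n<T$ for large $n$ in both cases. By \eqref{active}, both viscosity inequalities are available at these points. They extend to closures of semijets, because $H^*$ and $H_*$ are semicontinuous.

Apply the theorem on sums \cite[Theorem 3.2]{CIL} in the variables $(t,x)$ and $(s,y)$, with the coupling $\frac N2|x-y|^2+M_n(t-s-d_n)^2$. That theorem holds on locally compact sets, so it covers $t_n\in\{0,T\}$ and $s_n=0$. Put $a_n=2M_n(t_n-s_n-d_n)$ and $p_n=N(x_n-y_n)$. The Hessian of the coupling does not mix time with space. Hence we obtain $A_n,A_n'\in\mathbb S_k$ with
\begin{equation}\label{matrix}
A_nq\cdot q-A'_nq'\cdot q'\le3N|q-q'|^2\qquad\text{for all }q,q'\in\R^k,
\end{equation}
such that
\begin{equation}\label{two}
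a_n+\partial_t\Psi+o(1)+H^*(\Xi_n)\ \ge\ 0\ \ge\ a_n+H_*(\Xi'_n).
\end{equation}
Here $\Psi$ and its derivatives are evaluated at $(t_n,x_n)$, the symbol $o(1)$ refers to $n\to\infty$, and
\begin{align*}
\Xi_n&=\big(t_n,x_n,w(t_n,x_n),p_n+D\Psi+o(1),A_n+D^2\Psi+o(1)\big),\\
\Xi_n'&=\big(s_n,y_n,w'(s_n,y_n),p_n+o(1),A'_n+o(1)\big).
\end{align*}

\noindent{\bf d) The contradiction.}
For given controls, let $b,\sigma,m$ be the values at $(t_n,x_n)$ and $b',\sigma',m'$ those at $(s_n,y_n)$. Uniformly in the controls,
\[
|b-b'|\le\gamma|x_n-y_n|+o(1)m,\qquad|\sigma-\sigma'|\le\gamma|x_n-y_n|+o(1)m^{1/2}.
\]
In particular $m'\le2m$ if $N$, and then $n$, are large. Apply \eqref{matrix} to the columns of $\sigma$ and $\sigma'$, and use (A1) and (A2) for $f$. With $C_\gamma$ depending only on $\gamma$, this gives
\begin{align*}
\cH(\Xi_n,u,v)-\cH(\Xi'_n,u,v)&\le\cL^{u,v}\Psi+\gamma|\sigma^\top D\Psi|+\gamma\Psi+C_\gamma e_N+o(1)m\\
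&\le-\partial_t\Psi-\tfrac34\eta m .
\end{align*}
The last step uses \eqref{strict} and $m\ge1$. It holds once $C_\gamma e_N\le\eta/8$ and $n$ is large. Therefore, for all $u,v$,
\[
\cH(\Xi_n,u,v)+\tfrac\eta8m\le\cH(\Xi'_n,u,v)-\tfrac\eta8m'-\partial_t\Psi-\tfrac38\eta .
\]
Take the extrema that define $H$ and use \eqref{sandwich}. We get $H^*(\Xi_n)\le H_*(\Xi_n')-\partial_t\Psi-\frac38\eta$. Together with \eqref{two} this yields $\frac38\eta\le o(1)$, which is false.
\end{proof}

\subsection{Proofs of Section \ref{sec:barriers}}

\begin{proof}[Proof of Proposition \ref{prop:Perron}]
The function $\ol W=\ol W[H,g]$ is upper semicontinuous and lies between the obstacles. Also $\ol W(T,\cdot)\ge g$.

\smallskip\noindent{\bf a) The subsolution property.}
Suppose that \eqref{sub} fails for a test function $\phi$ at a point $\bx_0$ where Definition \ref{def:visc} requires it. After adding a constant and $|\bx-\bx_0|^4$ to $\phi$, we may assume that $\ol W-\phi$ has the strict local maximum $0$ at $\bx_0$. Since $H^*$ is upper semicontinuous, there is $r>0$ such that, for all small $\delta>0$, the function $\phi-\delta$ satisfies \eqref{bar} on $Q\cap\{|\bx-\bx_0|\le r\}$. We may also assume that $\ol W<\phi$ on the compact set $A=Q\cap\{r/2\le|\bx-\bx_0|\le r\}$.

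A finite minimum of upper barriers gives an upper barrier $W$ with $W<\phi$ on $A$. Then $W<\phi-\delta$ on $A$ for a small $\delta>0$. Choose $\tilde\phi\in C^2$ with $\tilde\phi\ge\phi-\delta$, with equality for $|\bx-\bx_0|\le r/2$, and with $\tilde\phi>\ol l$ for $|\bx-\bx_0|\ge r$. In $W\wedge\tilde\phi$, the contact set of $\tilde\phi$ lies in $\{|\bx-\bx_0|<r/2\}$. So $W\wedge\tilde\phi$ is an upper barrier. It is smaller than $\ol W$ at $\bx_0$, a contradiction.

\smallskip\noindent{\bf b) The terminal value.}
Let $\ol W(T,\cdot)-\psi$ have a local maximum at $x$, which we may take to be strict, and let $\ol W(T,x)>g(x)$. Maximize $\ol W-\psi-n(T-t)$ over a small compact neighborhood of $(T,x)$ in $Q$. The maximum points $\bx_n$ tend to $(T,x)$, and $\ol W(\bx_n)\to\ol W(T,x)$. By a), $H^*(\bx_n,\ol W,D\psi,D^2\psi)\ge n$ for large $n$. Upper semicontinuity gives $H^*=+\infty$ at the limit. So $\ol W(T,\cdot)$ has the property required in Definition \ref{def:cav}.

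Let $G$ be any function with that property, and let $W$ be an upper barrier. Suppose that $G-W(T,\cdot)$ is positive somewhere. Since $W=\ol l$ outside a compact set, this difference attains a positive maximum at some $x$. There $W=\phi_j$ for some $j$, the function $G-\phi_j(T,\cdot)$ has a maximum, and $G>g$. Whether $H^*=+\infty$ does not depend on the argument $y$, by (A1). Hence $H^*(\mathcal J\phi_j)=+\infty$ at $(T,x)$, contrary to \eqref{bar}. Thus $G\le\ol W(T,\cdot)$, and $\ol W(T,\cdot)=\cav g$.

Finally, suppose that $\cav g(x_0)>g(x_0)$. For large $n$, the function $\cav g-n|x-x_0|^2$ has a maximum at a point where $\cav g>g$. This is impossible if $H^*(T,\cdot)<\infty$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:verif}]
{\bf 1) a) Local responses.}
Let $\bx\in K_j$. By Lemma \ref{lem:env}(2), $\partial_t\phi_j+H_{1,\kappa}^{[\eta]}(\mathcal J\phi_j)<0$ at $\bx$ for some $\eta>0$. So for each $u$ there is $v$ with $[v]\le\kappa(1+[u])$ and
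\begin{equation}\label{resp}
\partial_t\phi_j(\bx)+\cH(\mathcal J\phi_j(\bx),u,v)+\eta m(\bx,u,v)<0 .
\end{equation}
By continuity, the same $v$ serves all $u'$ near $u$, with $\kappa+1$ in place of $\kappa$. Since $\U$ is separable, countably many such neighborhoods cover it. This gives a Borel map $\psi:\U\to\V$ with $[\psi(u)]\le(\kappa+1)(1+[u])$ for which $v=\psi(u)$ satisfies \eqref{resp}. By Lemma \ref{lem:env}(1) and $m\ge1$, there is $r>0$ such that
\begin{equation}\label{local}
\partial_t\phi_j+\cH(\mathcal J\phi_j,u,\psi(u))\le0\quad\text{for all }u,\text{ at all points of $Q$ within distance $2r$ of }\bx .
\end{equation}

Cover each compact set $K_j$ by finitely many of the corresponding balls of radius $r$, and let $\rho$ be the smallest radius used. To each point of $K=\bigcup_jK_j$ we can now assign, in a Borel way, one of finitely many pairs $(\phi_j,\psi)$. We do this so that $\phi_j=W$ at that point and the inequality in \eqref{local} holds within distance $\rho$ of it. To points outside $K$ we assign the map $\psi\equiv v_0$. If $K$ is empty, put $\rho=1$.

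\smallskip\noindent{\bf b) The strategy.}
Given $\mu$, solve \eqref{SDE} successively on the intervals \eqref{sample}, using $\nu_s=\psi(\mu_s)$ with the map assigned to $\bX_{\tau_n}$. Put $\nu=v_0$ after $\lim_n\tau_n$. Then $[\nu]\le(\kappa+1)(1+[\mu])$. So $\nu\in\cV^t$ and $X$ is continuous on $[t,T]$. Hence, almost surely, $\tau_n=T$ for large $n$. Pathwise uniqueness and induction on $n$ show that $\beta(\mu)=\nu$ is nonanticipative.

\smallskip\noindent{\bf c) The estimate.}
Let $\vartheta$ be the first $\tau_n$ with $\tau_n=T$ or $\bX_{\tau_n}\notin K$. On each interval $[\tau_n,\tau_{n+1})$ before $\vartheta$, put $S_s=\phi_j(\bX_s)$, with the function assigned to $\bX_{\tau_n}$. Put $S_\vartheta=W(\bX_\vartheta)$. Then $S$ is bounded, $S_t=W(t,x)$, and $S\ge W(\bX)\ge\ul l(\bX)$. Since $S=W(\bX)$ at each $\tau_n\le\vartheta$, all jumps of $S$ are downward. By It\^o's formula and \eqref{local}, with $Z^S=\sigma^\top D\phi_j$, the process
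\[
S_s+\int_t^sf(r,X_r,S_r,Z_r^S,\mu_r,\nu_r)\,dr-\int_t^sZ^S_r\,dB_r
\]
is nonincreasing on $[t,\vartheta]$.

Let $Y$ solve \eqref{DRBSDE} with data $(\tau,\xi)$ and obstacles $\ul l(\bX)-\delta$ and $\ol l(\bX)+\delta$. Put $\Delta=Y-S$. If $\tau\le\vartheta$, then $\Delta_\tau\le\xi-W(\bX_\tau)\le0$. If $\vartheta<\tau$, then $\bX_\vartheta\notin K$, so $S_\vartheta=\ol l(\bX_\vartheta)$ and $\Delta_\vartheta\le\delta$. While $\Delta>\delta$, the process $Y$ is above its lower obstacle, so $\ul K$ is constant. Lemma \ref{lem:lin} on $[t,\tau\wedge\vartheta]$ gives $Y_t\le W(t,x)+e^{\gamma T}\delta$. Let $\delta\to0$.

\smallskip\noindent{\bf 2)}
At $\bx\in K_j$, Lemma \ref{lem:env}(2) gives $\eta>0$ and a single $u$ such that
\[
\partial_t\phi_j(\bx)+\cH(\mathcal J\phi_j(\bx),u,v)-\eta m(\bx,u,v)>0\qquad\text{whenever }[v]\le\kappa(1+[u]).
\]
For $H^-$ this holds for all $v$. The covering argument in a) now produces a simple feedback, equal to $u_0$ outside $K$.

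We play it against $\beta$ as follows. Let $\mu^0\equiv\mathsf u(t,x)$. Given $\mu^n$, compute $\tau_{n+1}$ from the state driven by $(\mu^n,\beta(\mu^n))$. Let $\mu^{n+1}$ equal $\mu^n$ before $\tau_{n+1}$ and $\mathsf u(\bX_{\tau_{n+1}})$ afterwards. By nonanticipativity, the state does not change up to $\tau_{n+1}$. Let $\mu$ agree with each $\mu^n$ before $\tau_{n+1}$, and equal $u_0$ after $\lim_n\tau_n$. It has finite range, so $\mu\in\cU^t$. The state driven by $(\mu,\beta(\mu))$ is continuous, and it agrees with the $n$th state up to $\tau_{n+1}$. So again $\tau_n=T$ eventually. Now repeat c) with $\Delta=S-Y$ and with the roles of the two obstacles exchanged.
\end{proof}

\subsection{Proof of Theorems \ref{thm:DPP} and \ref{thm:PDE}}

By symmetry it suffices to treat $w_1$.

\smallskip\noindent{\bf a) A fixed growth constant.}
Define $w^\kappa$ like $w_1$, with $\fB_\kappa^t$ in place of $\fB^t$. Then $w_1=\inf_\kappa w^\kappa$. Write $\ol W_\kappa=\ol W[H_{1,\kappa},h]$ and $\ul W_\kappa=\ul W[H_{1,\kappa},h]$.

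Taking $u=u_0$ and using (A1), we see that $H_{1,\kappa}$ is locally bounded below. By Proposition \ref{prop:Perron}, $\ul W_\kappa(T,\cdot)=h$. As $\ul W_\kappa$ is lower semicontinuous, its lower limit at time $T$ is at least $h$. So Proposition \ref{prop:comp}(1) applies to $\ol W_\kappa$ and the restriction of $\ul W_\kappa$ to $Q^\circ$. Combining it with Proposition \ref{prop:verif}, for $\tau=T$ and $\xi=h(X_T)$, we get
\begin{equation}\label{kappa}
w^{\kappa+1}\le\ol W_\kappa\le\ul W_\kappa\le w^\kappa\quad\text{on }Q^\circ,\qquad \ol W_\kappa(T,x)\le\liminf_{t\uparrow T}w^\kappa(t,x).
\end{equation}

\noindent{\bf b) The first face-lift.}
Lemma \ref{lem:env}(2) gives $H_1^*=\inf_\kappa H^*_{1,\kappa}$. The functions $H^*_{1,\kappa}$ are upper semicontinuous and decrease in $\kappa$, and contact sets are compact. So $W$ is an upper barrier for $(H_1,h)$ if and only if it is one for some $(H_{1,\kappa},h)$. Thus $\ol W:=\ol W[H_1,h]$ is the decreasing limit of the $\ol W_\kappa$ on $Q$. By \eqref{kappa},
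\begin{equation}\label{w1}
w_1=\ol W[H_1,h]\quad\text{on }Q^\circ .
\end{equation}

By \eqref{kappa}, Lemma \ref{lem:Lip} and the upper semicontinuity of $\ol W_\kappa$,
\[
\ol W_{\kappa+1}(T,x)\le\liminf_{t\uparrow T}w^{\kappa+1}(t,x')+c_0|x-x'|\le\ol W_\kappa(T,x')+c_0|x-x'| .
\]
Hence $g:=\ol W(T,\cdot)=\cav_1h$ is Lipschitz. In particular it is a terminal function.

\smallskip\noindent{\bf c) The second face-lift.}
Put $\tilde w_1=\ul W[H_1,g]$, so that $\tilde w_1(T,\cdot)=\vex_1g$. Let $W$ be an upper barrier for $(H_1,h)$ and $W'$ a lower barrier for $(H_1,g)$. Then $W'(T,\cdot)\le g\le W(T,\cdot)$. Since $H_{1,\kappa}\ge H_1$, the function $W'$ is a lower barrier for every $(H_{1,\kappa},g)$. Take $\beta$ from Proposition \ref{prop:verif}(1), and then $\mu$ from Proposition \ref{prop:verif}(2). This gives
\[
W'(t,x)\le Y^{t,x,\mu,\beta(\mu)}\big(T,g(X_T)\big)\le W(t,x).
\]
So $\tilde w_1\le\ol W$ on $Q$.

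By \eqref{w1}, $w_1$ is a subsolution whose upper limit at time $T$ is at most $g$. The function $\tilde w_1$ is a $g$-supersolution. By Proposition \ref{prop:comp}(2), the extension of $w_1|_{Q^\circ}$ by upper limits is at most $\tilde w_1$ on $Q$. Hence $w_1=\tilde w_1$ on $Q^\circ$. Since $\tilde w_1$ is lower semicontinuous, the extension equals $\tilde w_1$ at time $T$ as well. The extension is upper semicontinuous, so $\tilde w_1$ is continuous on $Q$.

Thus $\tilde w_1$ is a viscosity solution with the stated terminal values. Uniqueness follows from Proposition \ref{prop:comp}, applied with the terminal function $\tilde w_1(T,\cdot)$.

\smallskip\noindent{\bf d) Dynamic programming.}
For $W$ and $W'$ as in c), we have $W'\le\tilde w_1\le W$ on $Q$. Proposition \ref{prop:verif} holds for all stopping times at once. So it gives
\[
W'(t,x)\le\inf_{\beta\in\fB^t}\sup_{\mu\in\cU^t}Y^{t,x,\mu,\beta(\mu)}\big(\tau_{\mu,\beta},\tilde w_1(\bX_{\tau_{\mu,\beta}})\big)\le W(t,x).
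\]
The supremum of the left side and the infimum of the right side both equal $w_1(t,x)$. \qed

\subsection{Proofs of Section \ref{sec:value}}

\begin{proof}[Proof of Theorem \ref{thm:value}]
{\bf 1)} By Lemma \ref{lem:env}(3), $H_1$ and $H_2$ have the same envelopes. So they have the same barriers, face-lifts and viscosity solutions. By \eqref{w1}, symmetry and $h\le\cav h$,
\[
w_2=\ul W[H_1,h]\le\ul W[H_1,\cav h]=w_1\quad\text{on }Q^\circ.
\]
By Theorem \ref{thm:PDE}, equality holds if and only if \eqref{commute} does.

Letting $t\uparrow T$ gives $\cav(\vex h)\le\vex(\cav h)$. If $\cav h=h$, then $\vex(\cav h)=\vex h\le\cav(\vex h)$, so \eqref{commute} holds. The case $\vex h=h$ is symmetric. The last assertion follows from Lemma \ref{lem:env}(4), Proposition \ref{prop:Perron} and Definition \ref{def:cav}.

\smallskip\noindent{\bf 2)} Now $H^-,H_1,H_2,H^+$ all have the same envelopes, so $w=\ul W[H^-,h]$ on $Q^\circ$. Lower barriers are continuous and stable under finite maxima, and $w$ is continuous. So some lower barrier exceeds $w-\e$ on $F$. Proposition \ref{prop:verif}(2) gives the feedback of player I, and symmetry gives that of player II. Each feedback can be played against any nonanticipative map, and each also defines a strategy of linear growth. The two consequences follow.

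\smallskip\noindent{\bf 3)} By Lemma \ref{lem:env}(3), $H_1$ and $H_2$ have a common point of continuity $\Xi=(\bx_0,y,p,\Gamma)$, with $0<t_0<T$, at which they differ. Say $H_i(\Xi)<c<H_j(\Xi)$. Choose $\phi\in C_c^\infty$ with $\mathcal J\phi(\bx_0)=\Xi$ and $\partial_t\phi(\bx_0)=-c$. Choose a smooth $\varrho$ with values in $[0,1]$, with compact support in $Q^\circ$, and equal to $1$ near $\bx_0$. Put
\[
\ul l=\phi-2\delta\varrho,\qquad\ol l=\phi+2\delta\varrho,\qquad h=\phi(T,\cdot),
\]
enlarging $\gamma$ if necessary. For small $\delta>0$, the function $\ol l\wedge(\phi-\delta+|\bx-\bx_0|^4)$ is an upper barrier for $(H_i,h)$, because its contact set lies in $\{|\bx-\bx_0|^4\le3\delta\}$. In the same way, $\ul l\vee(\phi+\delta-|\bx-\bx_0|^4)$ is a lower barrier for $(H_j,h)$. By \eqref{w1}, Proposition \ref{prop:verif}(2) and symmetry, $w_i(\bx_0)\le y-\delta$ and $w_j(\bx_0)\ge y+\delta$.
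\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:sharp}]
If $\cC$ has no fast loop, the games in (1) satisfy (L), (P) and $\ul l(T,\cdot)=\ol l(T,\cdot)$. If $\cC$ is bounded, the games in (2) satisfy (L), (P) and $H_1<\infty$. In both cases Theorem \ref{thm:value}(1) gives a value. It remains to construct the counterexamples.

\smallskip\noindent{\bf a) A class of games that satisfy Isaacs' condition.}
Fix two sequences $c_n=(b_n,\sigma_n)$ and $c_i'=(b_i',\sigma_i')$ in $\cC$, indexed by $n,i\ge1$. Player I chooses $u\in\{1,2,\dots\}$ and player II chooses $v\in\{0,1,2,\dots\}$. If $v\ge1$, player II steers: $(b,\sigma)=c'_v$, and $f$ is a constant $f_1$. If $v=0$, player I steers: $(b,\sigma)=c_u$ and $f=f_0(x,u)$. For any control sets $U\ne\emptyset$ and $V\supset\{0,1\}$,
\begin{equation}\label{wheel}
H^-(\mathcal J\phi)=H^+(\mathcal J\phi)=\min\Big\{\sup_{u\in U}\big(L_{c_u}\phi+f_0(x,u)\big),\ \inf_{v\in V,\,v\ge1}\big(L_{c'_v}\phi+f_1\big)\Big\}<\infty .
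\end{equation}
If $U$ and $V$ are finite, Theorems \ref{thm:PDE} and \ref{thm:value} show that the game has a value $w[U,V]$. It is continuous on $Q$, equals $h$ at time $T$, and solves \eqref{PDE} with the continuous Hamiltonian \eqref{wheel}. It is $c_0$-Lipschitz in $x$, increases with $U$, and decreases with $V$.

Let $U_1\subset U_2\subset\cdots$ and $\{0,1\}\subset V_1\subset V_2\subset\cdots$ be nonempty finite sets. We claim that $\U=\bigcup_jU_j$ and $\V=\bigcup_jV_j$ carry metrics for which (A1) holds and
\begin{equation}\label{escalate}
w_1\ge\limsup_jw[U_{j+1},V_j],\qquad w_2\le\liminf_jw[U_j,V_j].
\end{equation}
Choose $1\le\lambda_1<\lambda_2<\cdots$ with $\lambda_{n+1}/\lambda_n\to\infty$, such that $\lambda_{2j-1}$ bounds $|b|+|\sigma|+|f|$ at $x=0$ on $U_j\times V_j$. Take base points in $U_1$ and $V_1$, and give them weight $0$. Give every other point of $U_j\setminus U_{j-1}$ the weight $\lambda_{2j-1}$, and every other point of $V_j\setminus V_{j-1}$ the weight $\lambda_{2j}$. Here $U_0=V_0=\emptyset$. Let the distance between two distinct points be the sum of their weights. The resulting spaces are countable and discrete, and the growth bound in (A1) holds.

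Let $\beta\in\fB^t_\kappa$. For large $j$ we have $\kappa(1+\lambda_{2j+1})<\lambda_{2j+2}$, so $\beta$ maps $U_{j+1}$-valued controls to $V_j$-valued controls. Hence $\sup_\mu J(t,x,\mu,\beta(\mu))\ge w[U_{j+1},V_j](t,x)$. Likewise, for large $j$, each $\alpha\in\fA^t$ maps $V_j$-valued controls to $U_j$-valued controls. This proves \eqref{escalate}.

\smallskip\noindent{\bf b) A consequence of a fast loop.}
Let $\pi$ be a fast loop supported in $\ol O_R\times\cC_\infty$, with $R\ge2$. By \eqref{drift}, its support contains a point $(x_0,\theta_0)$ with $\theta_0=(b_0,a_0)$ and $b_0\ne0$. Let $E$ be the span of $b_0$ and the range of $a_0$. We claim that, for $\psi\in C^2(O_{3R})$,
\begin{equation}\label{rigid}
L_\theta\psi\ge0\text{ on }O_{3R}\text{ for all }\theta\in\cC_\infty\quad\Longrightarrow\quad D\psi\perp E\text{ on }O_R .
\end{equation}
For $x\in O_R$, apply \eqref{loop} to a function that equals $\psi(\cdot+x-x_0)$ near $\ol O_R$. The integrand is continuous and nonnegative, so it vanishes on the support of $\pi$. Thus $L_{\theta_0}\psi(x)=0$. The same applies to $e^\psi$, because
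\[
L_\theta e^\psi=e^\psi\big(L_\theta\psi+\tfrac12aD\psi\cdot D\psi\big)\ge0 .
\]
It follows that $a_0D\psi=0$ on $O_R$. Differentiating gives $a_0D^2\psi=0$, and then $b_0\cdot D\psi=0$. This proves \eqref{rigid}.

\smallskip\noindent{\bf c) The counterexample for (1).}
Let $\Pi$ be the orthogonal projection onto $E^\perp$. Let $(c_i')$ be dense in $\cC$. Choose $c_n$ with $m(c_n)\to\infty$, $\hat c_n\to\theta_0$ and $b_0\cdot b_n>0$. Put
\[
f_1=0,\qquad f_0(x,n)=-r_n,\qquad r_n=1+16/T+4|\Pi b_n|+2|\Pi\sigma_n|^2 .
\]
Since $\Pi b_0=0$ and $\Pi a_0=0$, we have $r_n=o(m(c_n))$. Let $h=0$, $\ol l=0$ and $\ul l=-\varrho$. Here $\varrho:Q\to[0,1]$ is Lipschitz, nonincreasing in $t$, equal to $1$ on $[0,T/2]\times\ol O_{4R}$, and has compact support in $Q^\circ$.

For finite $U,V$, the value $w=w[U,V]$ is nondecreasing in $t$. Indeed, for $0<s<T$, the function $w(t-s,x)\vee\ul l(t,x)$ is a subsolution on $[s,T)\times\R^k$ and vanishes at time $T$. By Proposition \ref{prop:comp} on $[s,T]$, it is at most $w$.

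\smallskip\noindent
\emph{Claim 1. For each finite $U$ and all large $N$, the function $w[U,\{0,\dots,N\}](0,\cdot)$ equals $-1$ at some point of $\ol O_{4R}$.}

Write $W_N$ for this value. It decreases in $N$ and is nondecreasing in $t$. So if the claim fails, then $W_N>-1=\ul l$ on $G=(0,T/2)\times O_{4R}$ for all $N$. By \eqref{wheel}, $W_N$ then satisfies on $G$, in the viscosity sense,
\begin{equation}\label{both}
\partial_tW_N+L_{c_i'}W_N\ge0\quad(1\le i\le N),\qquad\qquad\partial_tW_N+\max_{n\in U}\big(L_{c_n}W_N-r_n\big)\ge0 .
\end{equation}
Let $W=\inf_NW_N$. It takes values in $[-1,0]$ and is Lipschitz in $x$. It is upper semicontinuous and nondecreasing in $t$, hence right-continuous in $t$. As a decreasing limit of subsolutions, it satisfies the second inequality of \eqref{both} in the viscosity sense.

The first inequalities of \eqref{both} are linear with constant coefficients, so they also hold in the sense of distributions \cite{I95}. They pass to $W$ and to its mollifications $W^\delta$. Dividing by $m(c_i')$ and using the density of $(c'_i)$, we get $L_\theta W^\delta\ge0$ for all $\theta\in\cC_\infty$. By \eqref{rigid}, $W^\delta$ is constant along $E$ in $O_R$. Let $\delta\to0$ and use the continuity properties of $W$. We obtain
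\begin{equation}\label{flat}
W(t,x)=W(t,\Pi x)\qquad\text{for }0<t<T/2,\ x\in O_R .
\end{equation}

Let $\phi=2|\Pi x|^2+32(t-T/4)^2/T^2$, and maximize $W-\phi$ over $[0,T/2]\times(E^\perp\cap\ol O_1)$. The value at $(T/4,0)$ is at least $-1$. The values are at most $-2$ where $|x|=1$ or $t\in\{0,T/2\}$. So a maximum point has $|x|<1$ and $0<t<T/2$. By \eqref{flat} it is a local maximum point in $G$. At that point, for every $n$,
\[
\partial_t\phi+L_{c_n}\phi-r_n\le16/T+4|\Pi b_n|+2|\Pi\sigma_n|^2-r_n=-1 .
\]
This contradicts the second inequality of \eqref{both} for $W$, and proves Claim 1.

\smallskip\noindent
\emph{Claim 2. For each finite $V$ and all large $n$, we have $w[\{n\},V](0,\cdot)\ge-1/2$ on $\ol O_{4R}$.}

Put $p_n=r_nb_0/(b_0\cdot b_n)$. Then $p_n\cdot b_n=r_n$ and $p_n\to0$. Let $q\ge0$ be a smooth function of $x$ that vanishes on a ball containing the $x$-projection of the support of $\varrho$, and equals $|x|^2$ for large $|x|$. Put
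\[
\phi_n=p_n\cdot x-q(x)-\delta(1+T-t),\qquad\delta=\frac1{4(1+T)} .
\]
For large $n$ we have $\phi_n<0$ on $Q$. So $\{\phi_n\ge\ul l\}$ is a compact subset of $\{\varrho>0\}$, where $q=0$. There, by \eqref{wheel},
\[
\partial_t\phi_n+H^-(\mathcal J\phi_n)=\delta+\min\Big\{0,\ \min_{i\in V,\,i\ge1}p_n\cdot b_i'\Big\},
\]
which is positive for large $n$. Thus $\ul l\vee\phi_n$ is a lower barrier, and the value is at least $\phi_n$. This proves Claim 2.

\smallskip
Start with $U_1=\{1\}$. Given $U_j$, Claim 1 provides $V_j\supset V_{j-1}$ and $x_j\in\ol O_{4R}$ with $w[U_j,V_j](0,x_j)=-1$. Claim 2 then provides $U_{j+1}\supset U_j$ with $w[U_{j+1},V_j](0,\cdot)\ge-1/2$ on $\ol O_{4R}$. Let $x_*$ be a cluster point of $(x_j)$. By \eqref{escalate} and the uniform Lipschitz bound,
\[
w_2(0,x_*)\le-1<-\tfrac12\le w_1(0,x_*).
\]

\noindent{\bf d) The counterexample for (2).}
Let $\cC$ be unbounded. Choose $c_n=c_n'$ with $m_n:=m(c_n)\to\infty$ and $\hat c_n\to(b_0,a_0)$. Choose a unit vector $e$ such that $e\cdot b_0$ and $e\cdot a_0e$ are not both zero. Put
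\[
f_1=1,\qquad f_0=\cos(e\cdot x),\qquad h=0,\qquad\ol l=-\ul l=T+1 .
\]
Let $\psi$ be a smooth $2\pi$-periodic function with mean zero and with $\psi\ge3$ on $\{\cos\le1/2\}$. By Fourier series, the equation $(e\cdot b_0)\chi'+\frac12(e\cdot a_0e)\chi''=\psi$ has a smooth periodic solution, and we may take $\chi\le0$. Consider
\[
\phi_n=\frac{\chi(e\cdot x)}{m_n}+\frac{T-t}4,\qquad\phi_n'=-\frac{\chi(e\cdot x+\pi)}{m_n}-\frac{T-t}4 .
\]
As $n\to\infty$, we have $L_{c_n}\phi_n\to\psi(e\cdot x)$ and $L_{c_n}\phi_n'\to-\psi(e\cdot x+\pi)$ uniformly. For each fixed $c$, both $L_c\phi_n$ and $L_c\phi'_n$ tend to $0$ uniformly.

Fix a finite $V$, and let $U\supset\{1,n\}$ be finite. In \eqref{wheel}, use $u=1$ where $\cos(e\cdot x)\ge1/2$ and $u=n$ elsewhere. This gives $H^-(\mathcal J\phi_n)\ge1/2-o(1)$. So for large $n$, $\phi_n$ is a subsolution with $\phi_n(T,\cdot)\le0$. Proposition \ref{prop:comp} gives $w[U,V](0,\cdot)\ge T/8$.

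Next fix a finite $U$, and let $V\supset\{0,1,n\}$ be finite. Use $v=0$ where $\cos(e\cdot x)\le-1/2$ and $v=n$ elsewhere. This gives $H^+(\mathcal J\phi'_n)\le-1/2+o(1)$. So for large $n$, $\phi_n'$ is a supersolution with $\phi_n'(T,\cdot)\ge0$, and $w[U,V](0,\cdot)\le-T/8$.

Alternating these two choices and applying \eqref{escalate}, we obtain $w_2(0,\cdot)\le-T/8<T/8\le w_1(0,\cdot)$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:ex}]
Since $b=0$, condition (L) holds by \eqref{drift}. Condition (P) holds with $\zeta=1$. We have $\cH=\frac u2(\Gamma-1)+\frac v2(\Gamma+1)$. So both $H^-$ and $H^+$ equal $+\infty$ for $\Gamma>1$, equal $0$ for $|\Gamma|\le1$, and equal $-\infty$ for $\Gamma<-1$. Thus $H^*=+\infty$ exactly for $\Gamma\ge1$, and $H_*=-\infty$ exactly for $\Gamma\le-1$. Let $\delta<1$.

The function $\frac12(\delta^2-x^2)^+$ is at most $h$, and has second derivative $-1$ where it is less than $h$. Hence $\vex h\le\delta^2/2$. If the maximum of $\cav(\vex h)$ exceeded $\delta^2/2$, a constant test function would contradict Definition \ref{def:cav}. So $\cav(\vex h)\le\delta^2/2$.

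Put $\phi=\frac12\big((\sqrt2-|x|)^+\big)^2$. The function $h\vee\phi$ has second derivative $1$ where it exceeds $h$. Hence $\cav h\ge\phi$. Fix a smooth $\psi$, independent of $\delta$, with $0\le\psi\le\phi$, $\psi''>-1$ and $\psi(0)>0$. If $\psi-\vex(\cav h)$ were positive somewhere, it would attain a positive maximum. At that point Definition \ref{def:cav} would give $\psi''\le-1$. So $\vex(\cav h)(0)\ge\psi(0)$.

Therefore \eqref{commute} fails when $\delta^2<2\psi(0)$, and by Theorem \ref{thm:value}(1) the game has no value.
\end{proof}

\end{document}
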